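\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\mrg}{\textsc{MRG}\xspace}
\newcommand{\eim}{\textsc{EIM}\xspace}
\newcommand{\gon}{\textsc{Gon}\xspace}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Exp}{\mathbf{E}}

\title{\Large A Short Analysis of Parallel Algorithms for $k$-Center Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel algorithms for $k$-center commonly discard points until the rest fit
on one machine. McClintock and Wirth analyzed two such algorithms. One is a
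distributed form of Gonzalez's greedy method, with ratio~$4$ in two rounds.
The other is the sampling scheme of Ene, Im and Moseley with a new
parameter~$\phi$, for which they obtained ratio~$10$ when $\phi>5.15$.

We derive both guarantees from one classical pigeonhole fact. For the greedy
method the derivation is known. For the sampling scheme, a comparison of two
expectations replaces the tail bounds and the matching construction of the
earlier approximation proof. The shorter argument also gives more: the ratio
is~$4$, which is tight, and it holds for every $\phi>0$ with probability at
least $1-n^{-0.8\phi}$.
\end{abstract}

\paragraph*{Keywords}
Clustering, $k$-center, MapReduce, random sampling, approximation algorithms.

\section{Introduction}

When a data set is too large for one machine, a natural way to cluster it is
to extract a small subset in parallel and then cluster the subset
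sequentially. The $k$-center objective is a demanding test of this plan,
because the loss of a single remote point can ruin the solution. We give a
short explanation of why random sampling rarely loses such a point.

\subsection{Clustering algorithms}

Let $(V,d)$ be a metric space with $n\ge 3$ points, and let $k\ge1$. We write
$d(x,S)=\min_{s\in S}d(x,s)$, with $d(x,\emptyset)=\infty$. Logarithms are
natural.

\begin{definition}[$k$-\textsc{Center}]
Choose $S\subseteq V$ with $|S|\le k$ so that the covering radius
$\max_{x\in V}d(x,S)$ is as small as possible. The least radius is denoted
by~$\OPT$.
\end{definition}

Gonzalez~\cite{gonzalez} and Hochbaum and Shmoys~\cite{hs} gave sequential
$2$-approximations, and no smaller constant is attainable in polynomial time
unless $\mathrm{P}=\mathrm{NP}$~\cite{hn}.

\subsection{Parallel algorithms}

A MapReduce computation~\cite{dg,ksv} proceeds in rounds. In each round the
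data are distributed among machines of limited capacity, which then work
without communicating. McClintock and Wirth~\cite{mw} establish two
approximation guarantees in this model.

The first concerns \mrg, which runs Gonzalez's algorithm on every machine and
repeats on the union of the outputs. Its ratio is~$4$ in two rounds and grows
by~$2$ with each further round~\cite[Lemmas 2 and 3]{mw}. The two-round case
is also due to Malkomes et al.~\cite{malkomes}.

The second is the main technical result of~\cite{mw}. It concerns \eim, the
sampling scheme of Ene, Im and Moseley~\cite{eim} with a parameter~$\phi$ that
controls how many points are discarded. For $\phi>5.15$, with high
probability, the sample contains $k$ centers of covering radius at most
$5\cdot\OPT$, and running an $\alpha$-approximation on the sample gives a
$(4\alpha+2)$-approximation~\cite[Lemmas 6 and 7]{mw}. With Gonzalez's
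algorithm the ratio is thus~$10$.

\subsection{Our contribution}

We give a simpler proof of the sampling theorem, for the same algorithm and in
the stronger form shown in Table~\ref{tab:compare}. The existing proof has
four stages:
\begin{enumerate}
\item a tail bound on the number of points that are ``unsatisfied'' with
respect to an optimal solution \cite[Lemma 3.1]{eim};
\item two-sided Chernoff estimates for the rank of a random pivot, which
produce the restriction on~$\phi$ \cite[Lemma 5]{mw};
\item an injection from unsatisfied points to satisfied ones, built backwards
through the iterations \cite[Theorem 3.4]{eim};
\item a transfer of cost along that injection \cite[Section 3.2]{eim}.
\end{enumerate}
Lemma~\ref{lem:cover} and one use of the triangle inequality replace all four.
The approximation proof needs no Chernoff bound, no union bound, and no
knowledge of how many points survive an iteration or how many iterations there
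are. Chernoff bounds enter only in the separate, routine count of rounds and
space.

We also prove the guarantee for \mrg, so that both results of~\cite{mw} are
covered. That proof was already only a few lines long. Ours is the same
argument, and we do not claim to have simplified it.

\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\caption{Guarantees for \eim, as multiples of $\OPT$.}
\label{tab:compare}
\centering
\begin{tabular}{l|c|c}
\hline
 & McClintock and Wirth~\cite{mw} & Theorem~\ref{thm:main}\\ \hline
Range of $\phi$ & $\phi>5.15$ & $\phi>0$\\
Best $k$ centers in the sample & $5$ & $3$\\
An $\alpha$-approximation on the sample & $4\alpha+2$ & $2\alpha+2$\\
Gonzalez's algorithm on the sample & $10$ & $4$\\ \hline
\end{tabular}
\end{table}

\section{Related work}

\subsection{Approximations}

Ene et al.~\cite{eim} proved the ratio $4\alpha+2$ for $\phi=8$. Later
accounts, such as those of Ceccarello et al.~\cite{cpp} and Coy et
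al.~\cite{ccm}, continue to list the scheme as a $10$-approximation, and we
know of no analysis of its $k$-center ratio other than those
in~\cite{eim,mw}. Different MapReduce algorithms reach ratios at or
near~$2$: see the announcement of Im and Moseley~\cite{im} and, for doubling
metrics,~\cite{cpp}. Our ratio is therefore an improvement for this particular
scheme, not for the problem.

\subsection{Techniques}

Lemma~\ref{lem:pack} is the packing argument behind the sequential
$2$-approximations~\cite{gonzalez,hs}. Its application to subsets,
Lemma~\ref{lem:gon}, is \cite[Lemma 1]{mw}, and the proof we give is
essentially that of \cite[Lemma 1]{cpp}.

Repeatedly sampling and deleting nearby points goes back at least to Mettu and
Plaxton~\cite{mp}. A common way to analyze such procedures is to show that the
sample meets every large optimal cluster. Filtser et al.~\cite{filtser} use
this, for a different algorithm, to place half of the remaining points within
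$2\cdot\OPT$ of a sample. Applied to \eim, that route calls for a size
threshold, an estimate of the pivot's rank, and union bounds over clusters and
iterations.

We instead reveal the coin tosses one at a time and use a deterministic cap on
the number of useful ones. This device is borrowed from the sampling lemma of
Karger, Klein and Tarjan~\cite{kkt} for minimum spanning forests, where the cap
is the number of edges in a forest. Meyerson~\cite{meyerson} uses a related
waiting-time argument for online facility location. What we add is to play the
two coins of \eim against each other over the entire run.

\section{Parallel \emph{k}-center}

\subsection{Description}

On a nonempty set $W\subseteq V$, Gonzalez's algorithm \gon starts with
$S=\emptyset$ and repeatedly inserts a point of~$W$ farthest from~$S$,
breaking ties arbitrarily. It stops when $|S|=k$ or $S=W$.

Algorithm \mrg has $m$ machines, each with room for $c\ge n/m$ points. In a
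\emph{reduction round}, the surviving points (initially all of~$V$) are
partitioned arbitrarily among machines, and each part is replaced by the
output of \gon on that part. Once the survivors fit on one machine, a final
round applies \gon to all of them.

\subsection{Approximation}

Call a point $x$ \emph{far} from a set $S$ if $d(x,S)>2\cdot\OPT$. A point
that is far from $S$ is also far from every subset of~$S$.

\begin{lemma}\label{lem:pack}
Suppose that points of $V$ are inserted one at a time into a set~$S$. At most
$k$ of them are far from $S$ just before their insertion.
\end{lemma}

\begin{proof}
Any two such points are more than $2\cdot\OPT$ apart, so they have different
nearest centers in an optimal solution.
\end{proof}

\begin{lemma}\label{lem:gon}
No point of $W$ is far from the output of \gon on~$W$.
\end{lemma}

\begin{proof}
Suppose that $x\in W$ is far from the output. Then \gon made $k$ insertions,
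and $x$ was far throughout, so each inserted point was far when chosen.
Inserting $x$ next contradicts Lemma~\ref{lem:pack}.
\end{proof}

\subsection{Multi-round analysis}

\begin{theorem}\label{thm:mrg}
With $i$ reduction rounds and a final round, \mrg is a
$2(i+1)$-approximation. If $km\le c$, one reduction round suffices and the
ratio is~$4$. In general, $i$ reduction rounds suffice whenever
\begin{equation}\label{eq:machines}
m\,(k/c)^i+\sum_{j=0}^{i-1}(k/c)^j<2 .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gon}, every point entering a round is within $2\cdot\OPT$ of
a point that survives it. The triangle inequality over the $i+1$ rounds gives
the ratio. The survivors of $j$ reduction rounds fit on $m_j$ machines, where
$m_0=m$ and $m_{j+1}=\lceil km_j/c\rceil\le (k/c)m_j+1$. Hence $m_1=1$ if
$km\le c$, and the integer $m_i$ is at most the left side
of~\eqref{eq:machines}.
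\end{proof}

\section{The sampling approach}

Fix $0<\eps<1$ and $\phi>0$, and put $h=\lceil\phi\log n\rceil$.
Algorithm~\ref{alg:sample} is the sampling procedure of~\cite{eim,mw}. It
maintains a growing sample~$S$ and a set~$R$ of points still to be dealt with.
In each iteration, a second and smaller sample~$H$ sets the distance~$\tau$ up
to which points are discarded; the point of $H$ that attains $\tau$ is the
\emph{pivot}. Algorithm \eim finishes by running a sequential $k$-center
algorithm on the output~$C$.

\begin{algorithm}[ht]
\caption{$\texttt{Sample}(V,k,\eps,\phi)$}
\label{alg:sample}
\begin{algorithmic}[1]
\STATE $S\gets\emptyset$, $R\gets V$
\WHILE{$|R|>(4/\eps)\,kn^{\eps}\log n$}
\STATE $p\gets\min\{1,\;9kn^{\eps}(\log n)/|R|\}$,\quad
       $q\gets 4n^{\eps}(\log n)/|R|$,\quad $H\gets\emptyset$
\STATE\label{line:toss} Each $x\in R$ joins $S$ with probability $p$ and joins
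       $H$ with probability $q$, all independently.
\STATE\label{line:pivot} $\tau\gets$ the $h$th largest of the values $d(x,S)$,
       $x\in H$, counted with multiplicity
\STATE\label{line:prune} Remove from $R$ every $x$ with $d(x,S)\le\tau$.
\ENDWHILE
\RETURN $C=S\cup R$
\end{algorithmic}
\end{algorithm}

Lines~\ref{line:toss}, \ref{line:pivot} and~\ref{line:prune} take one
MapReduce round each. The first and third are distributed over a partition
of~$R$, and the second runs on a machine that holds $H$ and~$S$. The choice of
partition does not affect the output.

\subsection{Termination}

If $|H|<h$ there is no pivot, and we set $\tau=0$. The weak inequality in
line~\ref{line:prune} is the amendment made in~\cite{mw}. It removes every
sampled point from~$R$. Since $p$ never decreases, the loop ends with
probability one.

\subsection{Trade-off}

A smaller $\phi$ raises $\tau$. This shrinks $R$ faster, but increases the
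risk of discarding a point that has no sample point nearby.
Section~\ref{sec:runtime} measures the gain and Section~\ref{sec:approx} the
risk. The loop condition ensures $q<1$, and the only relation between the two
probabilities that the approximation proof uses is
\begin{equation}\label{eq:coins}
q\,(1-p)\le\frac{4}{9k}\,p .
\end{equation}
It holds because either $p=1$ or $q=4p/(9k)$.

\section{Runtime analysis}\label{sec:runtime}

The following estimate is routine and follows the lines of~\cite{eim}. We use
the Chernoff bounds for a binomial variable~$X$ \cite[Chapter 4]{mu}:
$\Prob[X\le\Exp X/2]\le e^{-\Exp X/8}$, and $\Prob[X\ge2\mu]\le e^{-\mu/3}$
whenever $\mu\ge\Exp X$.

\begin{lemma}\label{lem:rounds}
Let $T=\lceil2/\eps\rceil$, and let $n$ be large enough that
$n^{\eps/2}\ge2(\phi+1)$. With probability at least $1-3Tn^{-\phi}$,
Algorithm~\ref{alg:sample} makes at most $T$ iterations, each set $H$ has at
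most $8n^\eps\log n$ points, and $|C|\le(18T+4/\eps)\,kn^\eps\log n$.
\end{lemma}

\begin{proof}
Consider one iteration, conditioned on the earlier ones, and put
$t=\lceil8h/q\rceil$. Reveal the new~$S$, but not~$H$, and sort $R$ by
decreasing distance from~$S$. If $t\le|R|$, then in expectation at least $8h$
of the first $t$ points join~$H$. So at least $h$ of them do, except with
probability at most $e^{-h}\le n^{-\phi}$. In that case $\tau$ is at least the
$t$th distance, and at most $t-1$ points stay in~$R$. The same conclusion is
trivial if $t>|R|$. Moreover,
\[
t-1<\frac{8h}{q}\le\frac{2(\phi+1)}{n^\eps}\,|R|\le n^{-\eps/2}\,|R| .
\]
By the upper tail bound, at most $18kn^\eps\log n$ points join $S$ and at most
$8n^\eps\log n$ join~$H$. Each of these two statements fails with probability
at most $n^{-n^\eps}\le n^{-\phi}$.

Take a union bound over the first $T$ iterations. After $T$ successful
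iterations we have $|R|\le1$, so the loop has ended by then. Adding the bound
on $|S|$ to the stopping threshold for $|R|$ bounds~$|C|$.
\end{proof}

\section{Approximation ratio of \eim}\label{sec:approx}

A far point can be discarded only if $H$ contains $h$ far points. But points
are at least $9k/4$ times as likely to enter $S$ as to enter $H$ alone, and
only $k$ far points can ever enter~$S$. The next lemma makes this precise. It
does not depend on Section~\ref{sec:runtime}.

\begin{lemma}\label{lem:cover}
With probability at least $1-(4/9)^h$, every point of $V$ is within
$2\cdot\OPT$ of~$C$.
\end{lemma}

\begin{proof}
Carry out line~\ref{line:toss} one point at a time, in a fixed order, and
update $S$ after each point. The whole run is then a single sequence of steps,
each tossing the two coins of one point. Suppose that a step examines a point
that is far from the current~$S$. Call the step a \emph{hit} if the point
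joins~$S$, and a \emph{miss} if it joins $H$ but not~$S$. All other steps are
neither. By Lemma~\ref{lem:pack}, every run has at most $k$ hits.

Given the preceding steps, a step with a far point is a hit with
probability~$p$ and a miss with probability $q(1-p)$. Condition on any initial
sequence of steps, and sum~\eqref{eq:coins} over the later steps with far
points. This gives
\[
\Prob[\text{there is a later miss}]
\;\le\;\Exp[\text{number of later misses}]
\;\le\;\frac{4}{9k}\,\Exp[\text{number of later hits}]
\;\le\;\frac49 .
\]
Applying this at the start and again just after each miss, we see that the run
has $h$ or more misses with probability at most $(4/9)^h$.

Suppose that it has fewer. A point of $H$ that is far from $S$ in
line~\ref{line:pivot} did not join~$S$, and was far at its own step because $S$
only grows. That step was therefore a miss. So $H$ has fewer than $h$ far
points, and $\tau\le2\cdot\OPT$ in every iteration. Each point removed from $R$
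is thus within $2\cdot\OPT$ of $S\subseteq C$, and each point not removed
belongs to~$C$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\eps<1$ and $\phi>0$. With probability at least
$1-(4/9)^h\ge1-n^{-0.8\phi}$, the output $C$ of Algorithm~\ref{alg:sample} has
the following properties.
\begin{enumerate}
\item[(a)] Running \gon on $C$ gives a $4$-approximation for~$V$.
\item[(b)] Running any $\alpha$-approximation for $k$-center on $C$ gives a
$(2\alpha+2)$-approximation for~$V$.
\item[(c)] Some set of at most $k$ points of $C$ covers $V$ with radius at
most $3\cdot\OPT$.
\end{enumerate}
For fixed $\eps$ and $\phi$, with probability $1-O(n^{-\phi})$, \eim uses
$O(1/\eps)$ MapReduce rounds and $|C|=O(\eps^{-1}kn^\eps\log n)$.
\end{theorem}

\begin{proof}
Note that $\log(9/4)>0.8$, and assume the conclusion of
Lemma~\ref{lem:cover}. By Lemma~\ref{lem:gon}, \gon covers $C$ with radius at
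most $2\cdot\OPT$. In particular the instance $C$ has optimum at most
$2\cdot\OPT$, so an $\alpha$-approximation covers it with radius at most
$2\alpha\cdot\OPT$. Passing from $C$ to $V$ adds at most $2\cdot\OPT$, which
proves (a) and~(b). For~(c), move each optimal center to its nearest point
of~$C$. The last assertion is Lemma~\ref{lem:rounds}.
\end{proof}

\paragraph*{Success probability}
For $\phi>5.15$, the total failure probability in Theorem~\ref{thm:main} is
$O(n^{-4})$. More generally, McClintock and Wirth state a failure probability
of $O(n^{-x})$, with $x=1+\gamma$ in their notation, provided that
\[
\tfrac1b\Bigl(\phi+x+\sqrt{2x\phi+x^2}\Bigr)
\le\phi+\tfrac x2-\sqrt{2x\phi+\tfrac{x^2}{4}}
\]
for some positive $b\le5$ \cite[Inequality (2)]{mw}. This forces $x<\phi/2$.
Indeed, the right side is at most $0$ when $\phi\le x$; and when
$x<\phi\le2x$ it is at most $x/2$, while the left side exceeds $3x/5$. Our
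exponent $0.8\phi$ therefore covers every case they allow.

The theorem also applies to $\phi=1$ and $\phi=4$, which performed well in the
experiments of~\cite{mw} but had no guarantee. At $n=200{,}000$, the size used
there, $(4/9)^h$ is below $3\cdot10^{-5}$ and $10^{-17}$ respectively.

\paragraph*{Tightness}
The constant in~(a) cannot be lowered. Let $k=2$ and $V=A\cup B\cup\{o,z\}$,
where $|A|=|B|=(n-2)/2$. Join $o$ to each point of $A\cup B$ by an edge of
length~$1$, join $z$ to each point of $B$ by an edge of length~$2$, and use
shortest-path distances. The centers $o$ and $z$ give $\OPT=1$.

Fix $\eps$ and $\phi$, and let $n\to\infty$. In the first iteration $p\to0$,
$pn\to\infty$ and $qn/h\to\infty$. So, with probability tending to one, $S$
avoids $o$ and~$z$, it contains at least two points of $A$ and at least one
of~$B$, and $H$ contains at least $h$ points of $(A\cup B)\setminus S$. Then
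every point is within distance~$2$ of $S$ and $\tau=2$, whence $C=S$. All
pairwise distances in $C$ equal~$2$. If \gon breaks ties in favor of~$A$, both
of its centers are at distance~$4$ from~$z$.

\section{Conclusion}

Both algorithms rest on the fact that a growing set can absorb only $k$ far
points. The greedy method takes a far point whenever there is one. The
sampling scheme takes far points so much more readily into $S$ than into $H$
that, with high probability, no pivot is ever far. As a result, \eim has the
same ratio as two-round \mrg, however many iterations it makes.

\subsection*{Future work}

Ene et al.\ also use their injection to analyze $k$-median, where the
distances of the discarded points must be summed. Lemma~\ref{lem:cover}
controls only the largest of them. We do not know whether a similar comparison
of the two coins can replace the injection for that objective.

\end{document}
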